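\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Dwell-Time Criteria for Integral Input-to-State Stability of Time-Delay Systems with Delay-Dependent Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of K.~Zhang's Lyapunov-Krasovskii criterion for integral input-to-state stability (iISS) of nonlinear systems whose flow and impulses both involve delayed states. The criterion assumes a functional that decays exponentially along the unforced flow, linear bounds that control its jumps, and a sufficiently long minimum dwell time. We keep these hypotheses and divide the functional by an explicit piecewise exponential weight. An impulse can then raise the quotient above its past supremum only through the input, and the iISS estimate follows with explicit gains. A second weight proves the companion criterion for stabilizing impulses under a maximum dwell time. Two counterexamples show that Zhang's third criterion, on arbitrary impulse sequences, is false as stated. We prove it when the flow has a positive decay rate and the jump bound is either delay-free with gain at most one or contractive for the whole functional.
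\end{abstract}

\begin{keyword}
Impulsive systems \sep delayed impulses \sep integral input-to-state stability \sep dwell time \sep Lyapunov-Krasovskii functional.
\end{keyword}

\end{frontmatter}

\section{Introduction}

An impulsive system follows a differential equation and has its state reset at isolated instants. A reset computed from sampled or transmitted data acts on past values of the state, so delay can enter the jumps as well as the flow. For unforced systems, the cost of such a jump is well understood. The impulsive Halanay inequality of Yang and Xu \cite{YX} bounds it by a factor of the form $\rho_1+\rho_2e^{\mu r}$, where $\rho_1$ and $\rho_2$ are the gains on the present and delayed states, $r$ is the delay, and $\mu$ is the decay rate between jumps. In the Lyapunov-Krasovskii setting, Zhang and Braverman \cite{ZB} showed that this factor plays the role of a delay-free jump gain, and obtained asymptotic stability under average dwell-time conditions.

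External inputs are measured by their amplitude in input-to-state stability (ISS) and by their accumulated energy in integral input-to-state stability (iISS). Both notions are due to Sontag \cite{S89,S98}. Lyapunov criteria for impulsive systems were given in \cite{HLT}, and delay in the flow was added in \cite{CZ,LLX}. With delay in both the flow and the impulses, ISS was studied by Liu and Zhang \cite{LZ} and iISS by Zhang \cite{Z}. The main result of \cite{Z}, its Theorem~1, gives iISS for a stable flow and destabilizing impulses under Lyapunov-Krasovskii inequalities and a minimum dwell time. The only proof of it known to us is the original one. That proof carries the final decay rate through an induction, which requires two auxiliary estimates before each jump, and it refers to \cite{LLX} for the passage to the iISS inequality. The second result of \cite{Z}, for stabilizing impulses, has an induction of its own.

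In this paper, we prove both results by one short argument, with no added hypotheses. We divide the Lyapunov functional by a weight $p$ that satisfies the unforced flow inequality with equality and the unforced jump inequality in reverse. The quotient has a \emph{nondecreasing} bound. At an impulse, the entire past of the functional is therefore below one constant multiple of $p$, and the delayed term needs no separate analysis. The dwell time is used only to check that $p$ decays. The third result of \cite{Z}, on arbitrary impulse sequences, fails in each of its two cases. We give counterexamples, and prove a version with a positive decay rate and a stronger jump condition.

The tools are classical. Our first weight is the fundamental solution of a scalar delay-free impulsive equation, and our bound is the corresponding variation-of-constants expression (see \cite{LBS,HLT}). Its jump factor is the one in \cite{LZ,Z,ZB}, and has the form found in \cite{YX}. The jump inequality \eqref{jump} below comes from \cite{LZ,Z} and is rederived here. The final use of $\ln(1+\cdot)$ follows Sontag's treatment of bilinear systems \cite{S98}. Our contribution is to arrange these tools so that the delayed jumps and the input are handled together in a single step.

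Section~\ref{Sec2} fixes the setting, and Section~\ref{Sec3} contains the criteria and their proofs. Section~\ref{Sec4} presents an extremal system and the two counterexamples. Conclusions are drawn in Section~\ref{Sec5}.

\section{Preliminaries}\label{Sec2}

We recall the setting of \cite{Z} and the standard facts that the proofs use.

\subsection{Notation}

We write $\mathbb{R}^+=[0,\infty)$, and $\|\cdot\|$ is the Euclidean norm. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $\mathbb{R}^+$ that vanish at $0$, and $\mathcal{K}_\infty$ consists of its unbounded members. A continuous function $\beta(s,t)$ is in $\mathcal{KL}$ if it is of class $\mathcal{K}$ in $s$ and decreases to $0$ as $t\to\infty$.

Piecewise continuous functions are taken to be right continuous with left limits. For a fixed $r>0$, the space of such functions $\phi:[-r,0]\to\mathbb{R}^n$ is denoted by $\mathcal{PC}$, with supremum norm $\|\phi\|_r$. The history $x_t\in\mathcal{PC}$ is given by $x_t(s)=x(t+s)$, and $x_{t^-}$ is obtained from it by changing the value at $s=0$ to $x(t^-)$.

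The upper right Dini derivative is denoted by $\mathrm{D}^+$. A continuous function $u$ on an interval is nonincreasing if $\mathrm{D}^+u\le0$ throughout the interior (see \cite[Appendix~I]{RHL}).

\subsection{Problem Formulation}

The system under study is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\dot x(t)=f(t,x_t,w(t)), & t\ne t_k,\\
x(t_k)=x(t_k^-)+I_k(t_k,x_{t_k^-},w(t_k^-)), & k\ge1,\\
x_{t_0}=\varphi\in\mathcal{PC},
\end{array}\right.
\end{equation}
where $w$ is a piecewise continuous input with values in $\mathbb{R}^m$, $f(t,0,0)=I_k(t,0,0)=0$, and $0\le t_0<t_1<\cdots$ with $t_k\to\infty$. As in \cite{Z}, the existence, uniqueness and continuation theory of \cite{BL} is assumed to apply for each input. We use only its conclusion: there is a unique solution on a maximal interval $[t_0-r,T)$, it is continuous after $t_0$ except at impulse times, and it is unbounded if $T<\infty$.

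Let $\ell_{\rm all}$ be the class of all impulse sequences. For $\delta>0$, its subclasses $\ell_{\inf}(\delta)$ and $\ell_{\sup}(\delta)$ are defined by $t_k-t_{k-1}\ge\delta$ and $t_k-t_{k-1}\le\delta$, respectively, for all $k\ge1$. The number of indices $k\ge1$ with $s<t_k\le t$ is denoted by $N(t,s)$.

\begin{definition}[\cite{LLX,Z}]\label{def}
We call \eqref{sys} uniformly iISS over a class $\ell$ if there are $\alpha,\gamma\in\mathcal{K}_\infty$ and $\beta\in\mathcal{KL}$ such that, for all sequences in $\ell$, all $\varphi$ and all $w$, we have $T=\infty$ and
\[
\alpha(\|x(t)\|)\le\beta(\|\varphi\|_r,t-t_0)+\int_{t_0}^t\gamma(\|w(s)\|)\,\mathrm{d}s+\sum_{t_0<t_k\le t}\gamma(\|w(t_k^-)\|),\qquad t\ge t_0.
\]
\end{definition}

The Lyapunov candidate has the form $V(t,\phi)=V_1(t,\phi(0))+V_2(t,\phi)$, with parts in the following classes.

\begin{definition}\label{classes}
A function $V_1:\mathbb{R}^+\times\mathbb{R}^n\to\mathbb{R}^+$ belongs to $\nu_0$ if, for every piecewise continuous $x$, the map $t\mapsto V_1(t,x(t))$ is piecewise continuous, and is continuous wherever $x$ is. A functional $V_2:\mathbb{R}^+\times\mathcal{PC}\to\mathbb{R}^+$ belongs to $\nu_0^*$ if $t\mapsto V_2(t,x_t)$ is continuous for every such $x$.
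\end{definition}

We write $\mathrm{D}^+V(t,\phi)$ for the Dini derivative of $V$ along the flow issuing from $x_t=\phi$. Constant functions $x$ show that $V_1$ is continuous in $t$, so the left limits that \cite{Z} writes in its time argument can be omitted. Where a time in $[-r,0)$ occurs, $V_1$ is understood to be extended with the bounds in condition (i) below.

Along a solution, put $v_1(t)=V_1(t,x(t))$ and $v_2(t)=V_2(t,x_t)$. Apply Definition~\ref{classes} to $x$, and to the function that agrees with $x$ before $t_k$ and equals $x(t_k^-)$ from then on. This gives
\begin{equation}\label{limits}
V_1(t_k,x(t_k^-))=v_1(t_k^-),\qquad V_2(t_k,x_{t_k^-})=v_2(t_k^-)=v_2(t_k),\qquad k\ge1.
\end{equation}

\section{Sufficient Conditions for iISS}\label{Sec3}

We begin with the main result, \cite[Theorem~1]{Z}, in which the flow is stable and the impulses may be destabilizing.

\begin{theorem}\label{th1}
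Let $V_1\in\nu_0$, $V_2\in\nu_0^*$, $\alpha_1,\alpha_2,\alpha_3,\chi\in\mathcal{K}_\infty$, $\mu>0$ and $\rho_1,\rho_2\ge0$ satisfy, for all values of the arguments,
\begin{itemize}
\item[(i)] $\alpha_1(\|x\|)\le V_1(t,x)\le\alpha_2(\|x\|)$ and $0\le V_2(t,\phi)\le\alpha_3(\|\phi\|_r)$;
\item[(ii)] $\mathrm{D}^+V(t,\phi)\le(\chi(\|w(t)\|)-\mu)V(t,\phi)+\chi(\|w(t)\|)$;
\item[(iii)] $V_1(t,\phi(0)+I_k(t,\phi,y))\le\rho_1V_1(t,\phi(0))+\rho_2\sup_{s\in[-r,0]}V_1(t+s,\phi(s))+\chi(\|y\|)$.
\end{itemize}
Suppose that we are in one of two cases:
\begin{itemize}
\item[(a)] $\rho_1\ge1$, in which case we set $b=\rho_2$;
\item[(b)] $\rho_1<1$ and, for some $\kappa>0$, $V_2(t,\phi)\le\kappa\sup_{s\in[-r,0]}V_1(t+s,\phi(s))$ for all $t$ and $\phi$, in which case we set $b=\rho_2+(1-\rho_1)\kappa$.
\end{itemize}
If $\rho:=\max\{1,\rho_1+be^{\mu r}\}$ satisfies $\ln\rho<\mu\delta$, then \eqref{sys} is uniformly iISS over $\ell_{\inf}(\delta)$. One can take
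\begin{equation}\label{gains}
\alpha=\ln(1+\alpha_1),\qquad \beta(s,t)=K\big(\alpha_2(s)+\alpha_3(s)\big)e^{-\lambda t},\qquad \gamma=(K+1)\chi,
\end{equation}
with $K=\rho$ and $\lambda=\mu-(\ln\rho)/\delta$.
\end{theorem}

\begin{proof}
Fix a solution and work on its maximal interval. Put
\[
v=v_1+v_2,\qquad g(t)=\chi(\|w(t)\|),\qquad G(t)=\int_{t_0}^tg(s)\,\mathrm{d}s,\qquad A=(\alpha_2+\alpha_3)(\|\varphi\|_r),
\]
with $v_2=G=0$ before $t_0$. By (i), $v\le A$ on $[t_0-r,t_0]$. For a function $u$ and $k\ge1$, write
\[
J_ku=\rho_1u(t_k^-)+b\sup_{[t_k-r,\,t_k)}u.
\]
Adding $v_2(t_k)$ to (iii) and using \eqref{limits}, we get
\begin{equation}\label{jump}
v(t_k)\le\rho_1v(t_k^-)+(1-\rho_1)v_2(t_k^-)+\rho_2\sup_{[t_k-r,\,t_k)}v+g(t_k^-)\le J_kv+g(t_k^-),
\end{equation}
because $1-\rho_1\le0$ in case (a) and $v_2(t_k^-)\le\kappa\sup_{[t_k-r,t_k)}v$ in case (b).

\medskip\noindent\emph{Step 1: the weight.} The positive function $p(t)=\rho^{N(t,t_0)}e^{-\mu(t-t_0)}$, $t\ge t_0-r$, satisfies
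\begin{itemize}
\item[(P1)] $p\ge p(t_0)=1$ on $[t_0-r,t_0]$, and $\dot p=-\mu p$ on each $[t_k,t_{k+1})$;
\item[(P2)] $J_kp\le p(t_k)$ for $k\ge1$;
\item[(P3)] $p(t)/p(s)\le Ke^{-\lambda(t-s)}$ for $t\ge s\ge t_0$.
\end{itemize}
Property (P1) is clear. Property (P2) holds because $p\le e^{\mu r}p(t_k^-)$ on $[t_k-r,t_k)$ and $p(t_k)=\rho\,p(t_k^-)$. Property (P3) holds because $N(t,s)\le1+(t-s)/\delta$.

\medskip\noindent\emph{Step 2: the comparison.} We claim that
\begin{equation}\label{claim}
z(t):=\frac{e^{-G(t)}v(t)}{p(t)}\ \le\ B(t):=A+\int_{t_0}^t\frac{g(s)}{p(s)}\,\mathrm{d}s+\sum_{t_0<t_k\le t}\frac{g(t_k^-)}{p(t_k)},
\end{equation}
where $B=A$ before $t_0$. By (P1), this is true on $[t_0-r,t_0]$. Between impulses, (ii) and (P1) give
\[
\mathrm{D}^+z=\frac{e^{-G}}{p}\big(\mathrm{D}^+v-(g-\mu)v\big)\le\frac gp,
\]
so $z-B$ is nonincreasing on each $[t_k,t_{k+1})$. It remains to cross an impulse. Suppose that \eqref{claim} holds on $[t_0-r,t_k)$. Since $G$ and $B$ are nondecreasing, $v\le Cp$ on this whole interval, with the constant $C=e^{G(t_k)}B(t_k^-)$. By \eqref{jump} and (P2),
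\begin{equation}\label{cross}
v(t_k)\le C\,J_kp+g(t_k^-)\le C\,p(t_k)+g(t_k^-).
\end{equation}
Division by $e^{G(t_k)}p(t_k)$ gives $z(t_k)\le B(t_k)$, and \eqref{claim} follows by induction on $k$.

\medskip\noindent\emph{Step 3: the iISS estimate.} By \eqref{claim}, $1+v\le e^G(1+pB)\le e^{G+pB}$. Taking logarithms and applying (P3) to each term of $pB$, we obtain
\[
\ln(1+v(t))\le KAe^{-\lambda(t-t_0)}+(K+1)G(t)+K\sum_{t_0<t_k\le t}g(t_k^-).
\]
As $\alpha_1(\|x(t)\|)\le v(t)$, the inequality of Definition~\ref{def} holds with the functions \eqref{gains}. It keeps $x$ bounded on bounded intervals, so $T=\infty$.
\end{proof}

\begin{remark}
The statement in \cite{Z} also requires $\rho_1+be^{\mu r}>1$ in case (a) and $\rho_1+\rho_2\ge1$ in case (b). Under either requirement, its constant $\rho$ equals ours, so Theorem~\ref{th1} contains it in full. The proof in \cite{Z} uses the dwell time inside the induction. Before each jump, it recovers a factor $1/\rho$ at $t_k^-$, and then at every delayed time by locating that time in its own impulse interval (inequalities (4)--(6) there). It then crosses the jump and propagates the bound again (inequalities (7) and (8)). Here the factor $\rho$ is built into $p$. The preparatory estimates disappear, and the jump is the single line \eqref{cross}.
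\end{remark}

\begin{remark}\label{adt}
The dwell time was used only for (P3). For any fixed $N_0\ge1$, Theorem~\ref{th1} therefore holds, with $K=\rho^{N_0}$, over the larger class of sequences with $N(t,s)\le N_0+(t-s)/\delta$ for all $t\ge s\ge t_0$. This is an iISS counterpart of the average dwell-time result of \cite{ZB} for unforced systems with destabilizing impulses.
\end{remark}

Steps 2 and 3 use nothing about the positive weight $p$ beyond (P1)--(P3), and do not depend on the sign of $\mu$. The criterion for an unstable flow with stabilizing impulses, \cite[Theorem~2]{Z}, thus needs only a new weight.

\begin{theorem}\label{th2}
Let conditions (i)--(iii) and (b) of Theorem~\ref{th1} hold, with $-\mu$ replaced by $+\mu$ in (ii), where now $\mu\ge0$. If
\[
\ln[\rho_1+\rho_2+(1-\rho_1)\kappa]<-\mu\delta,
\]
then \eqref{sys} is uniformly iISS over $\ell_{\sup}(\delta)$.
\end{theorem}

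\begin{proof}
Since $(\rho_1+b)e^{\mu\delta}<1$, we can choose $\lambda>0$ such that $K:=e^{(\mu+\lambda)\delta}$ satisfies $(\rho_1+b)Ke^{\lambda r}\le1$. Let
\[
p(t)=q(t)e^{-\lambda(t-t_0)},\qquad q(t)=e^{(\mu+\lambda)(t-t_k)}\ \text{ on }[t_k,t_{k+1}),\ k\ge0,
\]
with $q=1$ before $t_0$. Then (P1) holds with $\dot p=\mu p$, and $1\le q\le K$ gives (P3). As $q(t_k)=1$, we have $p\le Ke^{\lambda r}p(t_k)$ on $[t_k-r,t_k)$, which gives (P2). Inequality \eqref{jump} is unchanged, so Steps 2 and 3 yield iISS with the functions \eqref{gains}.
\end{proof}

Finally, a weight without jumps gives a criterion for arbitrary impulse sequences.

\begin{theorem}\label{th3}
Let conditions (i)--(iii) of Theorem~\ref{th1} hold with $\mu>0$. Suppose either that $\rho_1\le1$ and $\rho_2=0$, or that condition (b) holds with $\rho_1+\rho_2+(1-\rho_1)\kappa<1$. Then \eqref{sys} is uniformly iISS over $\ell_{\rm all}$.
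\end{theorem}

\begin{proof}
In the first case, increase $\rho_1$ to $1$, so that (a) holds with $b=0$. In both cases, some $\lambda\in(0,\mu]$ satisfies $\rho_1+be^{\lambda r}\le1$. Condition (ii) remains true when $\mu$ is lowered to $\lambda$. The proof of Theorem~\ref{th1} then has $\rho=1$ and $p(t)=e^{-\lambda(t-t_0)}$, so (P3) holds with $K=1$ for every impulse sequence.
\end{proof}

\begin{remark}\label{false}
Theorem~\ref{th3} is narrower than \cite[Theorem~3]{Z}, which claims the same conclusion in two further situations. The first is $\mu=0$, with condition (b) and $\rho_1+\rho_2+(1-\rho_1)\kappa<1$. Theorem~\ref{th2} then gives iISS over each $\ell_{\sup}(\delta)$, but Example~\ref{eg2} shows that it can fail over $\ell_{\rm all}$. The second is $\mu>0$ and $\rho_1+\rho_2<1$, with no condition on $\kappa$. The argument given for it drops the term $(1-\rho_1)v_2(t_k^-)$ of \eqref{jump}, and Example~\ref{eg3} shows that solutions can be unbounded. The condition on $\kappa$ in Theorem~\ref{th3} is the one imposed for ISS in \cite[Theorem~4]{LZ}.
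\end{remark}

\section{Illustrative Examples}\label{Sec4}

The three systems in this section do not depend on $w$, so $\chi\in\mathcal{K}_\infty$ is arbitrary, and we test Definition~\ref{def} with $w=0$. The first example explains the choice of weight in Theorem~\ref{th1}.

\begin{example}\label{eg1}
Let $\mu>0$, $\rho_1\ge1$, $\rho_2\ge0$ and $r\le\delta$. Consider the scalar system $\dot x=-\mu x$ with $x(t_k)=\rho_1x(t_k^-)+\rho_2x(t_k-r)$.
\end{example}

Conditions (i)--(iii) hold with $V_1=|x|$ and $V_2=0$. For $t_k=t_0+k\delta$, the weight $p$ of Step~1 is itself a solution, and $p(t_k)=(\rho e^{-\mu\delta})^k$. Hence, in case (a) with $r\le\delta$, neither the condition $\ln\rho<\mu\delta$ nor the rate $\lambda$ in \eqref{gains} can be improved.

The next two examples justify Remark~\ref{false}.

\begin{example}\label{eg2}
Consider the scalar system $\dot x=0$ with $x(t_k)=x(t_k^-)/2$.
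\end{example}

Take $V_1=|x|$, $V_2=0$, $\mu=\rho_2=0$ and $\rho_1=\kappa=1/2$. Conditions (i)--(iii) and (b) hold, and $\rho_1+\rho_2+(1-\rho_1)\kappa=3/4$. The solution with $\varphi\equiv1$ equals $1$ until $t_1$, and $t_1$ may be arbitrarily late. Uniform iISS over $\ell_{\rm all}$ would give $0<\alpha(1)\le\beta(1,t)$ for all $t\ge0$, which is impossible.

\begin{example}\label{eg3}
Let $r=2$ and $\mu=0.01$, and let $d_k=1$ for odd $k$ and $d_k=2$ for even $k$. Consider the planar system
\[
\begin{aligned}
\dot x_1(t)&=-(1+\mu)x_1(t), &\qquad x_1(t_k)&=0.9\,x_2(t_k-d_k),\\
\dot x_2(t)&=-\mu x_2(t)+e^{-\mu}x_1(t-1), & x_2(t_k)&=0.
\end{aligned}
\]
\end{example}

Take $V_1=|x_1|+|x_2|$ and $V_2(\phi)=\int_{-1}^0e^{\mu s}|\phi_1(s)|\,\mathrm{d}s$. Then (i) holds, and (iii) holds with $\rho_1=0$ and $\rho_2=0.9$, so $\rho_1+\rho_2<1$. Along the flow,
\[
\mathrm{D}^+v_1\le-\mu v_1-|x_1(t)|+e^{-\mu}|x_1(t-1)|,\qquad
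\mathrm{D}^+v_2=-\mu v_2+|x_1(t)|-e^{-\mu}|x_1(t-1)|,
\]
and adding these gives (ii).

Now let $t_0=0$ and $\varphi\equiv(0,1)^T$. For $j\ge0$, let $t_{2j+1}=4j+1$ and $t_{2j+2}=4j+2$, and put $X_j=x_2(4j)$. Both of these impulses reset the state to $(0.9X_j,0)^T$. Integrating the equation for $x_2$ over $[4j+2,4j+4]$, we find
\[
X_{j+1}=\int_{4j+1}^{4j+3}e^{-\mu(4j+4-s)}x_1(s)\,\mathrm{d}s=0.9\,(1-e^{-1})(e^{-3\mu}+e^{-2\mu})X_j.
\]
The multiplier exceeds $0.9\cdot0.63\cdot1.95>1.1$, and $X_0=1$. The unforced solution is therefore unbounded, so iISS fails even for this one impulse sequence.

\section{Conclusions}\label{Sec5}

The minimum and maximum dwell-time criteria of \cite{Z} have been proved, under their original hypotheses, from one comparison with an explicit weight. Because the bound on the weighted functional is nondecreasing, a delayed impulse is handled in the same way as a delay-free one. The argument gives explicit iISS gains and extends the first criterion to average dwell time. For arbitrary impulse sequences, the criterion stated in \cite{Z} is false, and Theorem~\ref{th3} replaces it under a positive decay rate and a stronger jump condition.

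\end{document}
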